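# Hidden Hierarchies in Energy Games: Efficiency at a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Announcing an order of moves can improve the equilibrium of an energy-efficient power control game, but does not make it efficient. We study a coordinator that may also hide the order. It observes the chosen powers exactly and exchanges non-binding messages with users who cannot sense one another. It uses no prices, jamming or repetition. The setting is a complete-information interference network with positive cross gains, no power cap, and efficiency functions from a class containing the two usual ones. We ask which power profiles can be played with probability arbitrarily close to one at a pure equilibrium that relies on no off-path label and is unique even among mixed equilibria. The answer is a system of inequalities, sufficient in strict form and necessary in weak form. Whenever the ordinary Nash equilibrium exists, these profiles include a Pareto-optimal one that every user strictly prefers to it. Above an explicit load threshold, every utility vector of a centralized controller with time-sharing can be matched within any tolerance at a unique equilibrium.

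## I. Introduction

We consider transmitters that share a band and choose their powers selfishly, each maximizing the number of bits it delivers per joule [2]. The Nash equilibrium (NE) of this game is inefficient. Pricing improves it by modifying the utilities [3]. Lasaulce, Hayel, El Azouzi and Debbah [1] proposed hierarchy as an alternative that keeps the physical utilities, has a provably unique equilibrium, and needs only individual channel state information (CSI). Their aim was a trade-off between signaling and equilibrium performance. This raises the question of where the trade-off ends: can hierarchy and signaling reach the Pareto frontier without losing uniqueness?

Later work obtained only part of this. Hierarchies with several leaders improve on the NE [4], [5]. A repeated game sustains an efficient operating point as one of its equilibria [6]. Intervention schemes add a device that punishes users by transmitting [7].

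In economics, Nishihara [8] and Gallice and Monzón [9] showed that players who are unsure of their position in a sequence can sustain cooperation. Salcedo [10] and Doval and Ely [11] characterized what timing and information can produce in *some* equilibrium. These two papers are the closest to ours, and inequality (7) below is their obedience condition, specialized to energy games. Making the desired outcome the *only* equilibrium is a different problem. Abreu and Matsushima [12] solve it for a designer who controls the outcome and can levy small fines. Information designers solve it in binary-action games by exploiting an uncertain payoff state [13], [14]. Our coordinator has neither resource.

We show that hiding the order answers the question positively, under the assumptions of Sec. II:

1. Theorem 4 determines, apart from the case of equality, which profiles can be implemented at a unique equilibrium with probability $1-\varepsilon$. Outside events of probability at most $\varepsilon$, each user exchanges $O(\log(1/\varepsilon))$ bits.
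2. If the NE exists, these profiles include a Pareto-optimal one that improves on it for everyone.
3. At high load, including every load at which the NE fails to exist, selfish users can be brought arbitrarily close to any point of the centralized frontier.

The construction starts from the effect found in [1], that a leader transmits less than at the NE. However small this effect is, it can be amplified into a discipline for all users.

Sec. II gives the model. Sec. III treats announced orders and Sec. IV hidden ones. Sec. V draws the consequences for network efficiency, Sec. VI gives examples, and Sec. VII concludes. The main theorem is proved in the appendices.

## II. Signal model and review of the non-cooperative game

### A. Signal model

There are $K\ge2$ users and decoding is single-user. User $i$ chooses $p_i\in[0,\infty)$ and obtains

$$u_i(p)=\frac{f_i(\mathrm{SINR}_i)}{p_i},\qquad \mathrm{SINR}_i=\frac{p_i}{I_i(p)},\qquad I_i(p)=\eta_i+\sum_{j\ne i}A_{ij}p_j, \tag{1}$$

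with $u_i=0$ at $p_i=0$. Here $\eta_i>0$, $A_{ii}=0$, and $A_{ij}>0$ for $j\neq i$. Transmission rates only rescale utilities and are omitted. There is no power cap, which corresponds to the non-saturated regime of [1].

The multiple access channel of [1] with spreading factor $N$ is the case $\eta_i=1$, $A_{ij}=1/N$, where $p_i$ is the received power divided by the noise variance.

Let $E_i(x)=x/f_i(x)$. We assume throughout:

**(H)** The function $f_i:(0,\infty)\to(0,1)$ is $C^2$, with $f_i'>0$ and $f_i(\infty)=1$. Moreover $E_i(0^+)=\infty$, and $E_i''$ is positive and strictly decreasing.

Both usual models satisfy (H). For $f(x)=e^{-c/x}$ we have $E''=c^2x^{-3}e^{c/x}$. For $f(x)=(1-e^{-x})^M$ with $M\ge2$, setting $t=x/2$ gives

$$\frac{E''(x)}{M}=\frac{(M-1)x}{(1-e^{-x})^M(e^x-1)^2}+\frac{t\coth t-1}{2(1-e^{-x})^{M-1}\sinh^2t}.$$

Both terms are positive and decreasing. For the second, use $(t\coth t-1)/t^2=\sum_{k\ge1}2/(t^2+\pi^2k^2)$.

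### B. Review of the non-cooperative game

The function $E_i$ has a unique minimizer $\beta_i$, and we put $E_i^*=E_i(\beta_i)$. Strict convexity and $E_i(x)/x\to1$ give $E_i'<1$.

Each $u_i$ is continuous, at most $1/p_i$, and bounded by a common constant $\bar u$. Where $p_i>0$, we have $\partial u_i/\partial p_j<0$ for $j\ne i$. There the function $1/u_i=I_iE_i(p_i/I_i)$ is convex in $p$, being the perspective of a convex function. The best response and its utility are

$$B_i(p)=\beta_iI_i(p),\qquad v_i(p)=\frac1{E_i^*I_i(p)}. \tag{2}$$

Writing $r(\cdot)$ for the spectral radius, we use two measures of load:

$$\rho=r(\mathrm{diag}(\beta)A),\qquad \Lambda=r(\mathrm{diag}(E^*)A)>\rho. \tag{3}$$

By Perron–Frobenius theory, an NE exists if and only if $\rho<1$. It is then unique, the iterates of $B$ converge to it, and we denote it by $p^{\rm NE}$.

Vector inequalities, maxima $\vee$ and minima $\wedge$ are componentwise. We will use the following comparison principle:

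$$\rho<1,\quad B(h)\le h,\quad p\le h\vee B(p)\quad\Longrightarrow\quad p\le h. \tag{4}$$

Indeed, $w=(p-h)^+$ satisfies $w\le\mathrm{diag}(\beta)Aw$, so $w=0$.

### C. Information assumptions

The game (1) is common knowledge. A coordinator, such as the base station, commits to a publicly known *protocol* of the following form for one block.

1. The users simultaneously send it private *reports* from finite sets.
2. It calls the users one at a time. A called user receives a *label* from a finite set and irrevocably chooses any power, which the coordinator observes. The next user and label may depend on the reports, the past, and private randomness. A user knows only his own report and label. He can neither sense the others nor infer his rank from a clock.
3. At any point the coordinator may instead *open* the block. It publishes the whole history and an order for the remaining users, who then choose in that order with perfect information.

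Each user chooses once. All then transmit together and obtain (1).

## III. A hierarchical game with an announced order

Suppose that user $i$ faces interference $J+\theta b$ when he chooses power $b$, where $J>0$ and $\theta\ge0$. With $x=b/(J+\theta b)$, his inverse utility is $(J+\theta b)E_i(x)$. As a function of $b$, it diverges at $0$ and at $\infty$ and has second derivative $J^2E_i''(x)/(J+\theta b)^3>0$. His optimum is therefore unique and nondegenerate. Its SINR $\gamma_i(\theta)$ is the unique root in $(0,1/\theta)$ of

$$(1-\theta x)E_i'(x)+\theta E_i(x)=0. \tag{5}$$

This is the leader's equation of [1]. The function $\gamma_i$ is continuous, with $\gamma_i(0)=\beta_i$ and $\gamma_i(\theta)<\beta_i$ for $\theta>0$.

*Proposition 1:* (ANNOUNCED ORDERS). *Fix the powers of some users and let the others move in an announced order with perfect information. There is a unique subgame-perfect equilibrium. Each mover has $\mathrm{SINR}_i\le\beta_i$, with equality only for the last. If all $K$ users move in this way, the outcome is not Pareto-optimal.*

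*Proof:* We use backward induction. Suppose that the powers of the users after $i$ are affine functions, with positive coefficients, of $p_i$ and the earlier powers. Then $I_i=J+\theta p_i$, where $J$ is affine with positive coefficients in the earlier powers, and $\theta=0$ only if $i$ is last. His unique choice is $J\gamma_i(\theta)/(1-\theta\gamma_i(\theta))$, which continues the induction.

For the final claim, lower the last user's power by a small $t$ and the first user's by $t^{3/2}$. Everyone but the last gains an amount of order $t$. The last gains an amount of order $t^{3/2}$ and loses only $O(t^2)$, since he was at his best response. ■

For each $i$, fix an order of all users in which $i$ is first, and let $p_i^L$ be his power in it. If $\rho<1$, then (4) bounds the outcome of this order by $p^{\rm NE}$. The leader's SINR is below $\beta_i$, so $p_i^L<p_i^{\rm NE}$.

## IV. A hierarchical game with a hidden order

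Subgame perfection fixes play in an opened block through Prop. 1. What remains of a pure strategy is a report together with a *table*, which assigns a power to each of the user's labels. An *equilibrium* of a protocol is a Nash equilibrium, possibly mixed, in these strategies.

*Definition 2 (Implementable profile): A profile $p^*\in(0,\infty)^K$ is implementable if, for every $\varepsilon>0$, some protocol has exactly one equilibrium, and this equilibrium is pure, sends every label with positive probability, and produces $p^*$ with probability at least $1-\varepsilon$.*

Because every label is sent, no threat rests on beliefs about an event of probability zero. The following notion measures how severe such threats can be. It corresponds to the elimination of absolutely dominated actions in [10].

*Definition 3 (Self-enforcing pair): A pair of profiles $l\le h$ is self-enforcing if $u_i(l_i,l_{-i})\ge v_i(h)$ and $u_i(h_i,l_{-i})\ge v_i(h)$ for all $i$.*

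These pairs form a closed convex set, because $1/u_i$ is convex and $1/v_i$ is affine. If $(l,h)$ and $(l',h')$ belong to it, so does $(l\wedge l',h\vee h')$.

Suppose that $\Lambda<1$. The set contains $(p^{\rm NE},p^{\rm NE})$. It is bounded, because $h_i\le1/u_i(h_i,l_{-i})\le E_i^*I_i(h)$. Hence there is a widest pair $(\underline p,\overline p)$, which can be found by convex programming. The pair $(\underline p,\overline p\vee B(\overline p))$ is also self-enforcing, so $B(\overline p)\le\overline p$. If $\Lambda\ge1$, we put $\overline p=(\infty,\dots,\infty)$.

For a distribution $\nu$ over the orders of the users, define

$$V_i(p,z,\nu)=\sup_{b\ge0}\ \mathbb E_\nu\,u_i\big(b,\ (p_j)_{j\text{ before }i},\ (z_j)_{j\text{ after }i}\big), \tag{6}$$

where infinite interference gives utility zero. This is the most that user $i$ can get by deviating when his predecessors play $p$ and his successors play $z$.

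*Theorem 4:* (IMPLEMENTABLE PROFILES). *Under the assumptions of Sec. II, let $p^*\in(0,\infty)^K$.*

*(i) Suppose that some $\nu$ satisfies*

$$u_i(p^*)>V_i(p^*,\overline p,\nu)\quad\text{for all }i. \tag{7}$$

*Then $p^*$ is implementable. Reports and labels of $O(\log(1/\varepsilon))$ bits suffice, with a constant that depends on the game and on $p^*$.*

*(ii) If $p^*$ is implementable, some $\nu$ satisfies (7) with weak inequalities.*

Part (i) is proved in Appendices A and B, and part (ii) in Appendix C.

When $\Lambda\ge1$, the right side of (7) is $\nu(i\text{ is last})\,v_i(p^*)$. A suitable $\nu$ therefore exists exactly when

$$\sum_{i=1}^K\frac{u_i(p^*)}{v_i(p^*)}=\sum_{i=1}^K\frac{f_i(\mathrm{SINR}_i)/\mathrm{SINR}_i}{f_i(\beta_i)/\beta_i}>1. \tag{8}$$

At high load, the only obstacle is thus that somebody has to move last.

The difficulty in the theorem is uniqueness. If $\rho<1$ and a protocol never opens, then playing $p^{\rm NE}$ at every label is an equilibrium. Our protocol removes all unwanted equilibria in three stages.

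First, rarely opened blocks create labels at which a user must play close to his leader power. These labels serve as rewards and threats in still rarer events, which pin down further powers. This resembles the contagion of [15], but needs no perturbation of the payoffs. It yields *commands*, which are obeyed as long as they are seldom used.

Second, the main part of the protocol is split into many copies. In each copy a deviation triggers an alarm that tells the later users to transmit at high power. The alarm is made credible by also being sent in a rare event on the equilibrium path, an idea present in [10]. As a result, deviations in a given copy either never occur or have probability above a fixed threshold.

Third, the commands must discipline copies whose total probability is close to one. They can support one copy, though not all at once. Small bets, settled in interference, lead the users to report the first copy in which someone deviates. The coordinator concentrates its commands there, which makes that deviation unprofitable. So there is no first such copy. The use of small rewards and of a first deviation is inspired by [12].

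## V. Network energy-efficiency analysis

### A. Networks with a Nash equilibrium

*Proposition 5:* (PARETO OPTIMALITY AT A UNIQUE EQUILIBRIUM). *If $\rho<1$, there is an implementable profile $p^\circ$ that is Pareto-optimal among all power profiles and satisfies $u_i(p^\circ)>u_i(p^{\rm NE})$ for every $i$.*

*Proof:* We look for a line through $p^{\rm NE}$ on which all users have the same favorite point. This is the idea behind the Lindahl outcomes of [16].

(a) *Construction.* Put $I_i^{\rm NE}=I_i(p^{\rm NE})$. For nonzero $d\ge0$, let $\theta_i=(Ad)_i/d_i\in[0,\infty]$. Numerator and denominator never both vanish. Define

$$S_i(d)=I_i^{\rm NE}\,\frac{\beta_i-\gamma_i(\theta_i)}{1-\theta_i\gamma_i(\theta_i)}\quad\text{if }\theta_i\beta_i\le1,\qquad S_i(d)=p_i^{\rm NE}\quad\text{otherwise}.$$

The map $S$ is continuous, invariant under scaling of $d$, and never zero, and $0\le S\le p^{\rm NE}$. Brouwer's theorem, applied to $S/\|S\|_1$ on the simplex, gives after rescaling a vector $d=S(d)$. All $d_i$ are positive, since $d_i=0$ would give $S_i=p_i^{\rm NE}$.

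Let $p^\circ=p^{\rm NE}-d\geq 0$. If $\theta_i\beta_i\ge1$, then $I_i(p^\circ)=I_i^{\rm NE}(1-\theta_i\beta_i)\le0$, which is impossible. So $\theta_i\beta_i<1$ for all $i$. Writing $\gamma_i=\gamma_i(\theta_i)$, we find

$$I_i(p^\circ)=I_i^{\rm NE}\frac{1-\theta_i\beta_i}{1-\theta_i\gamma_i},\qquad p_i^\circ=\gamma_iI_i(p^\circ). \tag{9}$$

On the line through $p^{\rm NE}$ and $p^\circ$ we have $I_i=I_i^{\rm NE}(1-\theta_i\beta_i)+\theta_ip_i$. By Sec. III, $p^\circ$ is the unique maximizer of every $u_i$ on this line. In particular everyone strictly prefers it to $p^{\rm NE}$.

(b) *Pareto optimality.* Suppose that $u(p^\circ+w)\ge u(p^\circ)$. Convexity of $1/u_i$ gives $\nabla u_i(p^\circ)\cdot w\ge0$, while (a) gives $\nabla u_i(p^\circ)\cdot d=0$. Choose $i$ minimizing $t=w_i/d_i$. The vector $w-td$ is nonnegative and vanishes at $i$. Since $\partial u_i/\partial p_j<0$ for $j\ne i$, it must be zero. Thus $p^\circ+w$ lies on the line, and $w=0$.

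(c) *Implementability.* Let $\nu$ be uniform. In $V_i(p^\circ,p^{\rm NE},\nu)$, the interference lies between $I_i(p^\circ)$ and $I_i^{\rm NE}$, and its mean is their midpoint. Using $\overline p\ge p^{\rm NE}$, the convexity of $1/I$, and then (9) and (5), we obtain

$$\frac{V_i(p^\circ,\overline p,\nu)}{v_i(p^\circ)}\le\frac12\Big(1+\frac{I_i(p^\circ)}{I_i^{\rm NE}}\Big)=1-\frac{\theta_i(\beta_i-\gamma_i)}{2(1-\theta_i\gamma_i)}=1+\frac{(\beta_i-\gamma_i)E_i'(\gamma_i)}{2E_i(\gamma_i)}.$$

By (H), $E_i'$ is strictly concave, and it vanishes at $\beta_i$. Hence $E_i^*-E_i(\gamma_i)>\frac12(\beta_i-\gamma_i)E_i'(\gamma_i)$. The right side above is therefore less than $E_i^*/E_i(\gamma_i)=u_i(p^\circ)/v_i(p^\circ)$, which is (7). ■

### B. Highly loaded networks

Let $\mathcal U$ be the closed convex hull of $\{u(p):p\ge0\}$. This is the region available to a controller that dictates the powers and may time-share.

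*Proposition 6:* (NO LOSS FROM SELFISHNESS). *Suppose that $\Lambda\ge1$. For every $U\in\mathcal U$ and $\varepsilon>0$, some protocol has a unique equilibrium, in which every user $i$ has expected utility at least $U_i-\varepsilon$.*

*Proof:* Let user $i$ best respond while all the others use a power $t>0$. This profile satisfies (8). As $t\to0$, its utility vector tends to the vector $U^i$ with entry $v_i(0)$ in position $i$ and zeros elsewhere.

If a positive profile $p$ violates (8), then $\sum_iu_i(p)/v_i(0)\le1$, so $u(p)$ is dominated by a convex combination of the $U^i$. Every $U\in\mathcal U$ is thus dominated, within any tolerance, by a finite convex combination of utility vectors of implementable profiles.

Draw one of the corresponding protocols with these weights, using disjoint label sets and collecting one report for each protocol. Utilities add across the components, so each marginal of an equilibrium is the unique, pure equilibrium of its component. ■

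Since $\Lambda>\rho$, at least one of the two propositions applies to every network. When $\Lambda\ge1$, any continuous increasing function of the expected utilities can be brought arbitrarily close to its centralized maximum. This covers the social welfare of [1] and max-min fairness.

## VI. Numerical examples

Consider the channel of [1] with a common efficiency function and $\rho=(K-1)\beta/N<1$. In Prop. 5 we may take $d$ proportional to $(1,\dots,1)$. Every user then has SINR $\gamma((K-1)/N)$. This is the operating point that [6] sustains by repetition, obtained here in one block at a unique equilibrium.

The protocol is expressed in received powers and does not involve the fading gains. If these are independent, a user's own gain only rescales his utility and gives him private randomness. Individual CSI therefore suffices, as in [1].

Take $f(x)=e^{-c/x}$ and measure utility as a fraction of the interference-free optimum. The NE gives $1-\rho$, while $p^\circ$ has SINR $c/(1+\rho)$ and gives $e^{-\rho}$.

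An announced order recovers none of this gap in a large system. The total response $\Sigma$ of a user's successors to a unit increase of his power satisfies $\Sigma\le\rho(1+\Sigma)$. His coefficient in (5) is thus $\theta=\Sigma/N\le\rho/(N(1-\rho))$. As $N\to\infty$ at fixed $\rho$, all SINRs and utilities tend to their NE values.

| Load $\rho$ | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| NE, or announced order as $N\to\infty$ | 0.500 | 0.250 | 0.100 | 0.010 |
| Hidden order as $\varepsilon\to0$ | 0.607 | 0.472 | 0.407 | 0.372 |

Without spreading and with $f(x)=(1-e^{-x})^M$, we have $f(x)<x$ and hence $\Lambda>1$. Prop. 6 then applies for every $K\geq 2$. In the scenario $K=10$, $M=100$ of [1], we have $\rho\approx58$, and there is no NE with single-user decoding. A hidden hierarchy still gives every user arbitrarily close to one tenth of his interference-free utility.

## VII. Conclusion

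In the model of Sec. II, timing and non-binding messages suffice to bring the unique equilibrium of an energy game arbitrarily close to the Pareto frontier. The construction combines a hidden order, which makes restraint profitable, with a rare announced order, which starts the elimination of all other equilibria.

The result describes a limit of performance and is not a practical design. The protocol needs known utilities, exact observation of powers and a committed coordinator, and some of its incentives are extremely small. We have not settled the case of equality in (7), whether the uplink reports can be dropped, or what survives under noisy observation.

## Appendix A
## Powers that can be commanded

Let $C_1,\dots,C_K\subset(0,\infty)$ be the smallest sets closed under the following rules, where $C=\prod_iC_i$.

(a) $p_i^L\in C_i$.

(b) If $y\in C$, then $B_i(y)\in C_i$.

(c) If $y,y'\in C$ and $u_i(a,y_{-i})>v_i(y')$, then $a\in C_i$.

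Every element has a finite derivation. Call a power *firm* for user $i$ if it can be obtained by rule (c), and call a profile firm if all its entries are. Firm powers form an open set. By continuity, $a$ is also firm when the inequality in (c) holds with $y,y'$ in the closure $\overline C$.

*Lemma 7: If $\Lambda\ge1$, every positive power is firm for every user. If $\Lambda<1$, then $p^{\rm NE}$ is firm and $\underline p,\overline p\in\overline C$.*

*Proof:* We have $B(p^L)\ne p^L$, since otherwise $p^L$ would be the NE, contrary to Sec. III. So $C$ contains two distinct profiles.

*Case $\Lambda\ge1$.* Suppose that all $C_i$ are bounded. Put $l_i=\inf C_i$, $h_i=\sup C_i$ and $D=A(h-l)\neq0$. If $D_i>0$, then $E_i'<1$ shows that both $a=B_i(l)$ and $a=B_i(l)+E_i^*D_i$ satisfy

$$1/u_i(a,l_{-i})<E_i^*I_i(l)+E_i^*D_i=1/v_i(h).$$

Both are firm, hence interior to $C_i$, so $h_i-l_i>E_i^*D_i$. Thus $h-l\ge\mathrm{diag}(E^*)A(h-l)$, strictly in some coordinate. Multiplying by the positive left Perron vector gives $\Lambda<1$, a contradiction.

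So some $C_j$ is unbounded. Rule (c) then makes every positive power firm for each $i\ne j$, and afterwards for $j$.

*Case $\Lambda<1$.* Iterating rule (b) gives $p^{\rm NE}\in\overline C$. Since $u_i(p_i^{\rm NE},p^L_{-i})>v_i(p^{\rm NE})$, the profile $p^{\rm NE}$ is firm.

For small $\delta>0$, the pair $(p^{\rm NE}-\delta\mathbf 1,p^{\rm NE})$ is firm. It satisfies the utility inequalities of Definition 3 strictly, because lower interference is a first-order gain and leaving a best response is a second-order loss.

Join this pair to $(\underline p,\overline p)$ by a segment $(l^t,h^t)$, $0\le t\le1$. By convexity, the inequalities remain strict for $t<1$. The set of $t\in[0,1)$ with $l^t,h^t\in\overline C$ contains $0$ and is closed in $[0,1)$. It is open by rule (c). It is therefore all of $[0,1)$, and we let $t\to1$. ■

*Lemma 8: If (7) holds, then $p^*$ is firm, and there is a firm profile $z\ge p^*$ such that*

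$$\Delta:=\min_i\,[u_i(p^*)-V_i(p^*,z,\nu)]>0.$$

*Moreover $u_i(p^*)\ge v_i(z)+\Delta$ for all $i$.*

*Proof:* If $\Lambda\ge1$, take all entries of $z$ large.

If $\Lambda<1$, then (7) gives $u_i(p^*)>v_i(p^*\vee\overline p)$. The pair $(\underline p\wedge p^*,\overline p\vee p^*)$ is then self-enforcing, so $\underline p\le p^*\le\overline p$. It follows that $u_i(p_i^*,\underline p_{-i})>v_i(\overline p)$. By convexity of $1/u_i$, the same strict inequality holds for the entries of $z=tp^*+(1-t)\overline p$ whenever $0<t\le1$. These profiles are firm by Lemma 7. For small $t$, continuity of $V_i$ in $z$ gives $\Delta>0$.

The last claim holds because $z\ge p^*$ implies $V_i(p^*,z,\nu)\ge v_i(z)$. ■

## Appendix B
## Proof of Theorem 4(i)

### A. The protocol

Fix $z$ from Lemma 8. By Lemma 7, there is a firm profile $q$ with $B(q)$ firm. For each $j$, choose firm powers $a_j^-<B_j(q)<a_j^+$ such that

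$$u_j(a_j^-,q_{-j})=u_j(a_j^+,q_{-j}). \tag{10}$$

Write down derivations, each ending in rule (c), of all entries of $p^*,z,q,B(q),a^-,a^+$. List their steps as $1,\dots,s$, so that each step refers only to earlier ones.

Each step gets its own label, called a *command*. It belongs to the user $i$ concerned, and its *nominal power* is the power derived. Commands from rule (c) are *firm* and the others are *soft*. In the *drill* of a command, user $i$ is called first with that label, and the block continues according to the rule used:

- Rule (a): the block is opened, with the order that defines $p_i^L$.
- Rule (b): the others receive the earlier commands for $y$.
- Rule (c): the others receive the earlier commands for $y$ if he chose $a$, and those for $y'$ otherwise.

Let $\tau>0$ be small and $T=\lceil\tau^{-s-3}\rceil$. A further parameter $\omega\in(0,1)$ is fixed in Step 3. For each $n\in\{1,\dots,T\}$, every user has two more labels, "work $n$" and "alarm $n$".

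The *monitor* of user $i$ is $i^+=i+1$ modulo $K$. The reports consist of two numbers in $\{1,\dots,T\}$ for each $i$: a *guess* $g_i$, sent by $i^+$, and an *echo* $\hat g_i$, sent by $i$.

The coordinator secretly draws one of the following rounds. Orders that are not specified are fixed arbitrarily. The matching, test and training rounds use only firm commands.

- **Drill of command $k$**, with probability $\tau^k$, for $k=1,\dots,s$.
- **Matching for $i$**, with probability $\tau^{s+1}$ for each $i$. Everyone except $i^+$ is commanded to play his entry of $q$. The monitor is commanded $a_{i^+}^-$ if $\hat g_i=g_i$, and $a_{i^+}^+$ otherwise.
- **Test of $i$**, with probability $\tau^{s+2}$ for each $i$. An index $n$ is drawn uniformly. User $i$ is called first with "work $n$" and chooses some $b$. The others are commanded $q$, except $i^+$, who is commanded one of $a_{i^+}^-,B_{i^+}(q),a_{i^+}^+$. By default he gets the one that is worst for him given $b$. If $g_i=n$, and either $b\ne p_i^*$ or $n=T$, then with probability $\omega^n$ he gets the best one instead.
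- **Training of $i$**, with probability $\tau^{s+2}$ for each $i$. User $i$ is called first with "work $\hat g_i$". The others are commanded $p^*$ if he chooses $p_i^*$, and $z$ otherwise.
- **Alarm drill for $i$**, with probability $\tau^{s+2}$ for each $i$. An index $n$ is drawn uniformly. The drill of the firm command for $z_i$ is run, except that user $i$ receives "alarm $n$".
- **Main round**, with the remaining probability $1-O(\tau)$. An index $n$ is drawn uniformly and an order is drawn from $\nu$. Users receive "work $n$" until one of them departs from $p^*$. All later users receive "alarm $n$".

Each user has at most $s+2T$ labels and $T^2$ possible reports. Taking $\tau$ proportional to $\varepsilon$ gives the bound on signaling.

### B. Uniqueness

Fix any mixed equilibrium. Every user chooses a power once. Given his report, his expected utility is therefore a sum of one term for each label, plus a term for the opened blocks in which he receives no label. The term of a label is his expected utility on the event that he receives it, and it depends on his table only through that entry.

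Almost every pure strategy that he uses is a best response, and so maximizes each term separately. Statements about tables and reports below hold almost surely. The symbols $O(\cdot)$ and $o(1)$ refer to $\tau\to0$ and are uniform in $\omega$, the reports and the equilibrium.

*Step 1: firm commands are obeyed exactly, and soft commands up to $o(1)$.* Command $k$ is sent outside its own drill with probability $O(\tau^{k+1})$. Its term is therefore

$$\tau^k\,[\phi_k(b)+O(\tau)], \tag{11}$$

where $\phi_k(b)$ is the expected utility of power $b$ in its drill. We argue by induction on $k$.

Under rule (a), $\phi_k$ is the leader's objective from Sec. III. Under rule (b), it converges uniformly to $u_i(\cdot,y_{-i})$. In both cases the limit is continuous, vanishes at infinity, and has the nominal power as its only maximizer.

Under rule (c), we have $\phi_k(a)=u_i(a,y_{-i})+o(1)$, whereas $\phi_k(b)\le v_i(y')+o(1)$ for every $b\ne a$. So $a$ is the only maximizer of (11) for small $\tau$.

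*Step 2: deviations are either absent or frequent.* Let $b_i^n$ be the entry of user $i$ at "work $n$". Put $d_i^n=\Pr(b_i^n\ne p_i^*)$ and $d^n=\sum_id_i^n$. We claim that

$$d^n\le\tau^{s+3}\quad\Longrightarrow\quad d^n=0. \tag{12}$$

A user $j$ receives "alarm $n$" in its drill with probability $\tau^{s+2}/T$. He receives it in a main round with probability at most $d^n/T\le\tau^{s+3}/T$. As in Step 1, he then plays $z_j$.

Now compare $p_i^*$ with any other power at "work $n$". With probability at least $1-d^n$, independently of the order, all other users' entries at "work $n$" agree with $p^*$. Main rounds therefore favor $p_i^*$ by at least $(\Delta-O(\tau))/T$. Training also favors $p_i^*$, by Lemma 8. Tests change the comparison by at most $\bar u\tau^{s+2}/T$. So $p_i^*$ is strictly best, which proves (12).

*Step 3: a guess names the first index with a deviation.* Let $\Gamma_i(b)$ be the monitor's gain from getting the best of his three powers instead of the worst in a test of $i$. It is continuous in $b$. It is positive, since a strictly convex inverse utility cannot take the same value at three points.

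At a work label, playing $p_i^*$ earns at least $\kappa\tau^{s+2}/T$ from tests, for a fixed $\kappa>0$. Playing $b$ earns at most $1/b$ in total. Hence $b_i^n\le b_{\max}:=T/(\kappa\tau^{s+2})$, whatever $\omega$ is. Set

$$\Gamma_0=\min_i\min_{0\le b\le b_{\max}}\Gamma_i(b)>0,\qquad \omega=\frac{\Gamma_0\,\tau^{s+3}}{2K\bar u}.$$

The guess $g_i$ is used only in matching for $i$ and in tests of $i$. By (10), the monitor is indifferent to its effect on matching. Up to a constant, his utility from guessing $g$ is thus

$$\frac{\tau^{s+2}}T\,\omega^g\,\mathbb E\big[\Gamma_i(b_i^g)\,\mathbf 1\{b_i^g\ne p_i^*\text{ or }g=T\}\big]. \tag{13}$$

Suppose that some $d^n$ is positive, and take the least such $n$. By (12), there is a user $i$ with $d_i^n>\tau^{s+3}/K$. Apart from the factor $\tau^{s+2}/T$, the value (13) is:

- zero for $g<n$;
- at least $\omega^n\Gamma_0\tau^{s+3}/K=2\bar u\,\omega^{n+1}$ for $g=n$;
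- at most $\bar u\,\omega^{n+1}$ for $g>n$.

Hence $g_i=n$.

*Step 4: there is no deviation.* Keep these $i$ and $n$. The echo $\hat g_i$ is used only in matching for $i$ and in training of $i$. Switching it to $n$ lowers the monitor's power in matching, which gains user $i$ a fixed positive multiple of $\tau^{s+1}$. It costs him at most $\bar u\tau^{s+2}$ in training. Hence $\hat g_i=n$.

User $i$ now receives "work $n$" in training with probability $\tau^{s+2}$, and there $p_i^*$ beats every other power by at least $\Delta$. He receives it in other rounds with probability at most $1/T\le\tau^{s+3}$. For small $\tau$ this forces $d_i^n=0$, a contradiction.

So every $d^n$ is zero, and all alarms are obeyed by Step 2. Formula (13) now forces every guess to be $T$, and the matching argument forces every echo to be $T$. Only the entries at soft commands remain.

*Step 5: the soft entries are unique.* Soft commands occur only in drills and alarm drills, which ignore the reports and $\omega$. Outside its own drill, the power chosen at a soft command affects no later label. The remainder in (11) is thus a combination of utilities (1), evaluated near fixed positive profiles, with coefficients of total size $O(\tau)$.

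The limit of $\phi_k$ has a negative second derivative at the nominal power, by Sec. III. So (11) is strictly concave on a fixed neighborhood of that power, and by Step 1 each soft entry is deterministic.

Let $w$ be the vector of soft entries and $w^0$ its nominal value. The first-order conditions, each divided by its $\tau^k$, read $\Phi_\tau(w)=0$. Here $\Phi_\tau\to\Phi_0$ in $C^1$ near $w^0$, and $\Phi_0(w^0)=0$. A drill uses only earlier commands, so the Jacobian of $\Phi_0$ at $w^0$ is triangular, with negative diagonal. By the inverse function theorem, for small $\tau$ the map $\Phi_\tau$ has exactly one zero $w(\tau)$ in a fixed neighborhood of $w^0$, and $w(\tau)\to w^0$. There is therefore at most one equilibrium.

### C. Existence

Consider the profile just identified. All reports equal $T$, the work entries are $p^*$, the alarm entries are $z$, firm commands are obeyed, and the soft entries are $w(\tau)$.

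Against this profile, and for any report of a given user, the estimates of Steps 1 and 2 show that his firm, alarm and work entries are optimal. Each soft entry is a stationary point in the neighborhood where (11) is strictly concave. That neighborhood contains all maximizers, so the entry is optimal too. His table is thus optimal whatever he reports.

Given this table, his guess and his echo affect different rounds. Both are optimal at $T$, by (13) and the matching argument. The profile is therefore an equilibrium. It is pure, sends every label with positive probability, and produces $p^*$ in every main round. ■

## Appendix C
## Proof of Theorem 4(ii)

Fix a protocol and an equilibrium as in Definition 2.

We first show that, if $\Lambda<1$, every power used with positive probability is bounded by $\overline p$. Only finitely many profiles occur, since the equilibrium is pure and there are finitely many labels and orders. Let $l$ and $h^0$ be their componentwise minimum and maximum. The map $h\mapsto h^0\vee B(h)$ is a contraction in the maximum norm weighted by the Perron vector of $\mathrm{diag}(\beta)A$. Let $h$ be its fixed point.

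Consider a label or opened history that has positive probability, at which user $i$ plays $a$. His conditional utility there is at most $u_i(a,l_{-i})$. Suppose that he plays $B_i(h)\le h_i$ instead. Then:

- His predecessors have played within the bound $h$.
- So does every successor who receives a label, because every label occurs in equilibrium.
- Successors in an opened block satisfy $p_j\le B_j(p)$, by Prop. 1.

By (4), the resulting profile is at most $h$, and he obtains at least $v_i(h)$. Therefore $u_i(a,l_{-i})\ge v_i(h)$.

This applies to $a=l_i$ and $a=h_i^0$, and the inequality also holds for $a=B_i(h)$ because $l\le h$. Since $h_i$ equals $h_i^0$ or $B_i(h)$, the pair $(l,h)$ is self-enforcing. Hence $h^0\le\overline p$, and in particular $p^*\le\overline p$.

Now let $\Lambda$ be arbitrary, and let $\nu_\varepsilon$ be the equilibrium distribution of the order of moves. Let user $i$ keep his report but play a fixed finite $b\le\overline p_i$ whenever he moves. Nothing changes before his move. The set of his predecessors therefore has its equilibrium distribution, and they all play $p^*$ with probability at least $1-\varepsilon$.

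His successors stay within $\overline p$. This is trivial if $\Lambda\ge1$, and otherwise follows as above from (4) and $B(\overline p)\le\overline p$. The deviation is unprofitable, so

$$u_i(p^*)+2\varepsilon\bar u\ \ge\ \mathbb E_{\nu_\varepsilon}u_i\big(b,\ (p_j^*)_{j\text{ before }i},\ (\overline p_j)_{j\text{ after }i}\big).$$

If $\Lambda<1$, a power $b>\overline p_i\ge B_i(\overline p)$ is worse than $\overline p_i$ against every profile in this expectation. In both cases we conclude that

$$u_i(p^*)+2\varepsilon\bar u\ge V_i(p^*,\overline p,\nu_\varepsilon)\quad\text{for all }i.$$

Let $\varepsilon\to0$ along a sequence on which $\nu_\varepsilon$ converges. Since $V_i$ is continuous in $\nu$, the limit satisfies the weak form of (7). ■

## References

[1] S. Lasaulce, Y. Hayel, R. El Azouzi, and M. Debbah, "Introducing hierarchy in energy games," *IEEE Trans. Wireless Commun.*, vol. 8, no. 7, 2009.

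[2] D. J. Goodman and N. B. Mandayam, "Power control for wireless data," *IEEE Personal Commun.*, vol. 7, no. 2, 2000.

[3] C. U. Saraydar, N. B. Mandayam, and D. J. Goodman, "Efficient power control via pricing in wireless data networks," *IEEE Trans. Commun.*, vol. 50, no. 2, 2002.

[4] G. He, S. Lasaulce, and Y. Hayel, "Stackelberg games for energy-efficient power control in wireless networks," *Proc. IEEE INFOCOM*, 2011.

[5] M. Le Treust, S. Lasaulce, Y. Hayel, and G. He, "Green power control in cognitive wireless networks," arXiv:1304.4199.

[6] M. Le Treust and S. Lasaulce, "A repeated game formulation of energy-efficient decentralized power control," arXiv:1007.5004.

[7] Y. Xiao, J. Park, and M. van der Schaar, "Intervention in power control games with selfish users," arXiv:1104.1227.

[8] K. Nishihara, "A resolution of N-person prisoners' dilemma," *Economic Theory*, vol. 10, 1997.

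[9] A. Gallice and I. Monzón, "Co-operation in social dilemmas through position uncertainty," *Economic Journal*, vol. 129, 2019.

[10] B. Salcedo, "Implementation without commitment in moral hazard environments," arXiv:1303.0916.

[11] L. Doval and J. C. Ely, "Sequential information design," *Econometrica*, vol. 88, no. 6, 2020.

[12] D. Abreu and H. Matsushima, "Virtual implementation in iteratively undominated strategies: complete information," *Econometrica*, vol. 60, no. 5, 1992.

[13] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, vol. 92, no. 3, 2024.

[14] A. Koh, S. Sanguanmoo, and K. Uzui, "Informational puts," arXiv:2411.09191.

[15] A. Rubinstein, "The electronic mail game: strategic behavior under 'almost common knowledge'," *American Economic Review*, vol. 79, no. 3, 1989.

[16] M. Elliott and B. Golub, "A network approach to public goods," *Journal of Political Economy*, vol. 127, no. 2, 2019.
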